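# FACTORWISE SPECTRAL OPTIMIZATION WITH SHARED KEYS: A SHARP $1/\sqrt2$ GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-query and grouped-query attention, several heads form their logits from products $KQ_i^\top$ with a common key factor. We ask what per-head Muon selects in this architecture. For a fixed invertible gradient, we prove that the factorwise polar flow converges from almost every initialization, with no alignment condition. A single head then reaches the global optimum. A shared key creates suboptimal attractors, and at head width one they can be arbitrarily bad. At every width $h\ge2$, however, the limit attains at least one third of the optimal score, whatever the dimension and the number of heads. As $h\to\infty$, the worst-case ratio tends to exactly $1/\sqrt2$. The same sharp constant governs the margin of softmax attention when the gradient moves, for the flow with weight decay and a slightly smoothed polar map.

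## 1 INTRODUCTION

Muon (Jordan et al., 2024) orthogonalizes the update of each weight matrix, so its behavior depends on how a model is cut into matrices. Anonymous (2026) studies this dependence for one attention head, whose factors $K$ and $Q$ follow separate polar updates. Two objects drive that analysis. The Ky Fan norm gives the best score a width-$h$ product can have against a gradient $Z$. The cross-Gram matrix $\operatorname{sym}(K^\top ZQ)$ certifies that the flow reaches this score, provided it starts above a spectral threshold.

Many language models give one key projection to several query heads (Shazeer, 2019; Ainslie et al., 2023). The heads then compete for the $h$ directions that the key can store, and the Ky Fan norm is replaced by

$$\max_{\|K\|_{\rm op}\le1}\ \sum_{i=1}^H\|Z_i^\top K\|_*. \tag{1.1}$$

Computing this value is NP-hard already at $h=1$ (McCoy & Tropp, 2011), so we should not expect a local method to find it. We ask how much the polar flow can lose.

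**Contributions.** Once a head has two latent directions, its query factor can rotate against the key. Stability under these rotations turns out to force a global guarantee.

- **Alignment from generic initializations.** For fixed invertible gradients, almost every trajectory keeps full rank, aligns, and converges to a second-order stationary point. With one head, the limit is globally optimal (Theorem 4.1).
- **The price of a shared key.** The worst-case ratio of the limiting score to (1.1) is zero at $h=1$, is at least $1/3$ for $h\ge2$, and tends to $1/\sqrt2$ (Theorem 5.2). The guarantee carries over to early training on smooth losses (Corollary 5.3).
- **Softmax attention.** With weight decay and smoothing, almost every trajectory attains $1/\sqrt2$ of the optimal margin on $M$ comparisons, up to an additive $O((\log M/h)^{1/4})$. The constant cannot be improved (Theorem 6.1).

## 2 Related work

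**Spectral optimizers and factorized parameters.** Fan et al. (2025) obtain the optimal spectral margin for linear classifiers. For homogeneous networks, Tsilivis et al. (2026) and Gronich & Vardi (2026) obtain KKT conditions. The closest work is Anonymous (2026), from which we take the normalized flow, the cross-Gram identity, and the dissipation. Its guarantees concern one head and require initial alignment, a condition along the whole trajectory, or a start near the optimum.

For squared-loss factorization, Kang et al. (2026) prove almost-sure convergence of bounded trajectories under the smoothed polar map that we use in Section 6. Rhee et al. (2026) predict spontaneous alignment heuristically and identify a nuclear-norm Hamiltonian for aligned factors. Zhang et al. (2026) group heads for orthogonalization, which is different from sharing a parameter.

**Approximation by local maxima.** Problem (1.1) is an instance of the noncommutative Grothendieck problem. Such problems admit constant-factor approximations by semidefinite rounding (Naor et al., 2014; Bandeira et al., 2016). Montanari (2016) and Mei et al. (2017) prove Grothendieck-type inequalities for local maxima of low-rank relaxations. We borrow from the latter the idea of averaging the Hessian over a random direction. The simpler of our two directions resembles that of McRae & Boumal (2024).

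Those results use extra rank. With block size and rank both equal to $h$, the error in Mei et al. (2017, Theorem 7) exceeds the range of the objective. We compare points of the same width and identify the limiting constant.

**Best-response dynamics.** For a fixed gradient, the normalized flow is best-response dynamics in a potential game. Swenson et al. (2018) prove almost-sure convergence to pure equilibria in finite regular potential games, using volume estimates and a square-root growth inequality. We use both ideas. Here the action sets are operator-norm balls and the equilibria need not be isolated.

## 3 Problem setting

**Notation.** Let $1\le h<d$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|X|=(X^\top X)^{1/2}$. For $X$ of full column rank, $\operatorname{polar}(X)=X|X|^{-1}$. "Almost every" refers to Lebesgue measure. In theorem and lemma statements, $C$ is an absolute constant.

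**Model.** A state is a tuple $x=(K,Q_1,\dots,Q_H)$ of $d\times h$ matrices, and head $i$ uses $W_i=KQ_i^\top$. Let $\mathcal B$ be the set of states whose factors have operator norm at most one. For $d\times d$ matrices $Z=(Z_1,\dots,Z_H)$, define the score, its partial maximum, and its optimum:

$$\Phi_Z(x)=\sum_i\langle K,Z_iQ_i\rangle,\qquad f(K)=\sum_i\|Z_i^\top K\|_*,\qquad \operatorname{opt}(Z)=\max_{\mathcal B}\Phi_Z=\max_{\|K\|_{\rm op}\le1}f(K).$$

**Update rule.** Let $Z_i$ be the negative loss gradient with respect to the $i$th product. In optimizer time $s$, the raw factors are absolutely continuous and satisfy, almost everywhere,

$$\dot{\widetilde K}\in\partial\|\cdot\|_*\Big(\sum_iZ_i\widetilde Q_i\Big),\qquad \dot{\widetilde Q}_i\in\partial\|\cdot\|_*\big(Z_i^\top\widetilde K\big). \tag{3.1}$$

At full column rank, each right side is the polar factor of its input.

**Normalized dynamics.** Put $\tau=1+s$, $t=\log\tau$, and $x=\widetilde x/\tau$. Each normalized factor obeys $X'=S_X-X$, where $S_X$ is its direction in (3.1) and primes denote $d/dt$. Hence $\mathcal B$ is forward invariant.

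**Stable points.** We call $x$ *stationary* for $Z$ if all its factors have orthonormal columns and

$$Z_i^\top K=Q_iR_i,\quad R_i\succeq0,\qquad \sum_iZ_iQ_i=KR,\quad R=\sum_iR_i. \tag{3.2}$$

Then $\Phi_Z(x)=\operatorname{tr}R$. A *test direction* is a tuple $\xi=(\xi_0,\dots,\xi_H)$ with $K^\top\xi_0=0$ and every $Q_i^\top\xi_i$ skew-symmetric. Along a curve of orthonormal factors with velocity $\xi$, the second derivative of the score is

$$\mathcal H(\xi)=\sum_i\Big(2\langle\xi_0,Z_i\xi_i\rangle-\langle R_i,\ \xi_0^\top\xi_0+\xi_i^\top\xi_i\rangle\Big). \tag{3.3}$$

This follows by differentiating $X^\top X=I$ twice. A stationary point is *stable* if $\mathcal H(\xi)\le0$ for every test direction.

## 4 Fixed-matrix dynamics

**Theorem 4.1** (Almost-sure selection)**.** *Fix invertible $Z_1,\dots,Z_H$. For almost every initial state, the following hold.*

(i) *The solution of (3.1) is unique, and all polar inputs have full column rank at all times.*

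(ii) *The normalized state converges to a stable point $x_\infty$.*

(iii) *If $H=1$, then $\Phi_Z(x_\infty)=\sum_{b\le h}\sigma_b(Z_1)=\operatorname{opt}(Z)$. If also $\sigma_h(Z_1)>\sigma_{h+1}(Z_1)$, the product converges to $U_hV_h^\top$, formed from the leading singular vectors.*

For invertible gradients and $h<d$, part (iii) removes the alignment hypothesis from the convergence statement of Anonymous (2026, Theorem 4.1), outside a null set. The cross-Gram matrix may even start negative definite.

**Proof sketch.** The pair $(\widetilde K,\sum_iZ_i\widetilde Q_i)$ follows a Hamiltonian flow. It preserves volume, so it almost surely misses the rank-deficient set. Along a full-rank trajectory, each cross-Gram eigenvalue either grows like $s^2$ or stays bounded. A differential inequality for the bounded part of the spectrum excludes the second case. Analyticity then gives convergence, and unstable limits attract only a null set (Appendix A).

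## 5 The price of a shared key

We next compare stable points with the optimum. Set $\kappa_h=\sqrt{2h/(h-1)}$, with $\kappa_1=\infty$.

**Lemma 5.1** (Curvature and the global optimum)**.** *Let $x$ be stationary for an arbitrary $Z$. Write $F=\Phi_Z(x)$ and $F^\star=\operatorname{opt}(Z)$.*

(i) Every width. *If $h\ge2$ and $x$ is stable, then $F^\star\le(1+\kappa_h)F$.*

(ii) Large width. *For each integer $1\le k\le h$, there is a random test direction $\xi$ such that*

$$\mathbb E\,\mathcal H(\xi)\ge\sqrt2\,F^\star-2F-C\Big(\frac1k+\sqrt{\frac kh}\Big)F^\star. \tag{5.1}$$

*For every $i$ and all unit vectors $u,v$, this direction satisfies*

$$\mathbb E\big[u^\top(\xi_0Q_i^\top+K\xi_i^\top)v\big]^2\le C/k. \tag{5.2}$$

Let $c_h$ be the largest number such that $\Phi_Z(x_\infty)\ge c_h\operatorname{opt}(Z)$ for almost every initial state, for all $d>h$, all $H$, and all invertible $Z_1,\dots,Z_H$.

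**Theorem 5.2** (Worst-case ratio)**.** *We have $c_1=0$. For every $h\ge2$,*

$$\max\Big\{\frac1{1+\kappa_h},\ \frac1{\sqrt2}-Ch^{-1/3}\Big\}\le c_h\le\sqrt{\frac{h-1}{2h}}.$$

*In particular, $c_h\ge1/3$ for $h\ge2$, and $\lim_{h\to\infty}c_h=1/\sqrt2$.*

The lower bounds do not depend on spectral gaps, condition numbers, or the relative sizes of the heads' gradients.

**Proof sketch.** We move the key toward an optimal key through a random matrix and rotate each query in response. To reach the sharp constant, we group latent directions by the principal angles between the two keys and take the random matrix skew-symmetric within each group. The terms that measure the overlap between the keys then cancel (Appendix B). For the upper bound, we construct heads that all prefer the same new key subspace but disagree on its orientation, so that their first-order pulls cancel (Appendix C).

**Corollary 5.3** (Small initialization)**.** *Let $L$ be a $C^2$ function of the products, and suppose the blocks of $Z=-\nabla L(0)$ are invertible. Let $\widetilde x_a$ be any solution of (3.1), driven by the moving gradient of $L$ and started at $ax_0$. For almost every $x_0\in\mathcal B$ and all $0<s\le1$,*

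$$\liminf_{a\downarrow0}\big[L(0)-L(\widetilde x_a(s))\big]\ge c_h\operatorname{opt}(Z)\,s^2-C_Ls^4,$$

*where $C_L$ depends only on $L$ and the dimensions.*

For comparison, no path from the origin with unit operator-norm speeds lowers the loss by more than $\operatorname{opt}(Z)s^2+O(s^4)$.

## 6 Softmax attention: a global margin guarantee

Suppose each supervised query of each head has a prescribed target key. Enumerate the target–competitor comparisons by $j\le M$, with margins

$$m_j(x)=\sum_i\langle KQ_i^\top,\Delta_{ji}\rangle,\qquad \sum_i\|\Delta_{ji}\|_*\le1.$$

In attention, comparison $j$ has one nonzero block: the difference of two key tokens times the transposed query token. The bound on its norm fixes the scale of the data. Let $\gamma$ be the maximum of $\min_jm_j$ over the convex hull of the product tuples of $\mathcal B$. It is at least the best margin of the architecture.

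We train on the total odds against the targets, that is, the sum of $1/\alpha-1$ over the target attention probabilities $\alpha$. At logit scale $\Lambda$, this loss equals $\sum_je^{-\Lambda m_j}$. Its negative gradient is a positive multiple of the gradient of

$$m_\Lambda=-\frac1\Lambda\log\Big(\frac1M\sum_je^{-\Lambda m_j}\Big).$$

With decoupled weight decay $\mu$ and inverse temperature $\beta$, the variables $X=\mu\widetilde X$ and $t=\mu s$ obey the normalized flow at the constant scale $\Lambda=\beta/\mu^2$. We study its smoothed form

$$X'=\operatorname{polar}_\delta(\nabla_Xm_\Lambda)-X,\qquad \operatorname{polar}_\delta(Y)=Y(Y^\top Y+\delta^2I)^{-1/2}, \tag{6.1}$$

for each factor $X$.

**Theorem 6.1** (Margin with a shared key)**.**

(a) *For every comparison family and every $1\le\Lambda\le h$, there is $\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ and almost every initial state in $\mathcal B$, the flow (6.1) converges, and*

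$$\min_jm_j(x_\infty)\ge\frac\gamma{\sqrt2}-C\Big(\frac\Lambda h\Big)^{1/3}-\frac{\log M}\Lambda.$$

(b) *For every $h$ and $1<a<\kappa_h$, there are $M\le4h^3$ attention comparisons with $\gamma\ge1/\sqrt2$ for which the following holds. For every $\Lambda>0$ and all small $\delta>0$, a nonempty open set of initial states gives $\min_jm_j(x_\infty)\le\gamma/a$.*

If $1\le\log M\le h$, the choice $\Lambda=h^{1/4}(\log M)^{3/4}$ makes the error in (a) of order $(\log M/h)^{1/4}$. This error vanishes along the examples in (b), so $1/\sqrt2$ is optimal. Part (a) needs no dual certificate, tight relaxation, or initially positive margin.

**Proof sketch.** Almost every trajectory converges to a second-order critical point of a regularized soft margin. After adding $h$ rows to each factor, such points approach stationary points as $\delta\to0$. The moving gradient weights subtract a variance term from $\mathcal H$. By (5.2), this term is $O(\Lambda/k)$ in expectation along our test direction (Appendix D).

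## 7 Scope and limitations

The value of $c_h$ at finite $h\ge2$ remains open. At $h=128$, the explicit bounds give $0.41<c_h<0.71$. The exact polar flow is analyzed for fixed gradients and for early training. Theorem 6.1 uses weight decay and smoothing, its $\delta_0$ is not explicit, and its bound is informative only when $\gamma$ dominates the additive error. We give no convergence rates and do not treat momentum, finite steps, or rotary encodings.

# Supplementary Material

**Conventions.** Unmarked matrix norms are operator norms, and tuples carry the Frobenius norm. In Appendix A, the constants $c,C>0$ may depend on the data and the trajectory. In Appendices B and D they are absolute. Appendix E states the standard facts we use.

## A Proof of Theorem 4.1: almost-sure selection

If $\widetilde x(s)$ solves (3.1), so does $a\widetilde x(s/a)$ for $a>0$. It therefore suffices to treat initial states in $\mathcal B$. Sections A.1 and A.2 use raw variables, with tildes omitted.

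### A.1 Almost every trajectory keeps full rank

Put $P=\sum_iZ_iQ_i$, and let $\mathcal U$ be the set of pairs $(K,P)$ in which both matrices have rank $h$. Since the $Z_i$ are invertible, all polar inputs have full rank on $\mathcal U$, and

$$\dot K=\operatorname{polar}(P),\qquad \dot P=\sum_iZ_i\operatorname{polar}(Z_i^\top K)=\nabla f(K). \tag{A.1}$$

This field is analytic and bounded. It has Hamiltonian $\|P\|_*-f(K)$, so its local flow preserves volume.

We follow the argument of Aizenman (1978). If $\sigma_h(X)\le\rho$, some column of $X$ lies within $\sqrt h\rho$ of the span of the others. That span has codimension at least two. By Fubini's theorem, the $\rho$-neighborhood of $\mathcal U^c$ has volume $O(\rho^2)$ in any fixed ball.

Consider the solutions that start in a fixed ball and leave $\mathcal U$ by time $T$. Each lies within $C\rho$ of $\mathcal U^c$ at the last multiple of $\rho$ before its exit. By volume preservation, their initial points have measure at most $(T/\rho+1)O(\rho^2)$. Letting $\rho\to0$ shows that they form a null set.

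The map $x\mapsto(K,P)$ is a linear surjection, so preimages of null sets are null. Every solution of (3.1) agrees with the smooth one while the latter stays in $\mathcal U$. This proves (i).

### A.2 Every full-rank trajectory aligns

Let $\Gamma=K^\top P$, $G=\operatorname{sym}\Gamma$, and $R(K)=\sum_i|Z_i^\top K|$. Then

$$\dot\Gamma=|P|+R(K),\qquad R(K)\succeq c|K|,\qquad \|R(K)v\|\le C\|Kv\|, \tag{A.2}$$

where the middle bound uses monotonicity of the square root. Thus $\Omega=\Gamma-G$ is constant and $G$ is increasing. Also $\|K\|,\|P\|\le C\tau$. We claim that

$$G(s)\succeq c\tau^2I\qquad\text{for all large }s. \tag{A.3}$$

**Positive eigenvalues grow quadratically.** Let $(\lambda(s),v(s))$ be an analytic eigenpair of $G$, with $\|v\|=1$. Suppose $\lambda$ becomes positive, and consider later times. Put $b=\|Pv\|$ and $g=\Gamma v$. Then $v^\top g=\lambda$ and $\|g\|\le\lambda+\|\Omega\|\le C\lambda$.

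Since $Pv/b$ is a unit vector, $K^\top K\succeq gg^\top/b^2$. Taking square roots gives $|K|\succeq gg^\top/(b\|g\|)$. We also have $|P|\succeq P^\top P/\|P\|$. Hence

$$\dot\lambda=v^\top\dot Gv\ge c\Big(\frac{b^2}\tau+\frac\lambda b\Big)\ge c\,\lambda^{2/3}\tau^{-1/3}.$$

Integration gives $\lambda\ge c\tau^2$ for large $s$. Every other eigenvalue is nonpositive and increasing, hence bounded.

**No eigenvalue stays bounded.** Suppose only $r<h$ eigenvalues grow. Let $\Pi_0$ be the orthogonal projection onto the remaining eigenvectors. For large $s$, let $\Pi$ be the Riesz projection of $\Gamma$ for a circle about zero of radius $c\tau^2/2$. On this circle the resolvent of $G$ is $O(\tau^{-2})$. The resolvent identity gives $\|\Pi-\Pi_0\|\le C\tau^{-2}$. Consequently $\operatorname{rank}\Pi=h-r$, and

$$\|\Gamma\Pi\|\le C,\qquad \|\Gamma z\|\ge c\tau^2\|z\|\quad(z\in\ker\Pi).$$

We first show that

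$$\|P\Pi\|\le C\sigma_{r+1}(P). \tag{A.4}$$

Fix a unit vector $v\in\operatorname{range}\Pi$, and let $w=av+z$ with $z\in\ker\Pi$. From $\Gamma z=(I-\Pi)K^\top Pw$ we get $\tau\|z\|\le C\|Pw\|$. Therefore

$$\|w\|\,\|Pv\|\le|a|\,\|Pv\|+C\tau\|z\|\le\|Pw\|+C\tau\|z\|\le C\|Pw\|.$$

These vectors $w$ form a space of dimension $r+1$. The min–max principle gives $\|Pv\|\le C\sigma_{r+1}(P)$, which proves (A.4).

The range of $\Pi$ has dimension $h-r$, so it contains a unit vector $v$ with $v^\top|P|v\ge\sigma_{r+1}(P)$. Since $\Pi^2=\Pi$ and $\|\Pi-\Pi^\top\|\le C\tau^{-2}$, for large $s$ we obtain

$$\operatorname{tr}(|P|\Pi)\ge\operatorname{tr}(\Pi^\top|P|\Pi)-C\tau^{-2}\|P\Pi\|\ge c\|P\Pi\|.$$

Apply the same argument to $\Gamma^\top=P^\top K$ and its projection $\Pi^\top$. With the last two bounds in (A.2), it gives $\operatorname{tr}(R(K)\Pi)\ge c\|K\Pi^\top\|$.

Now set $\phi=\operatorname{tr}(\Gamma\Pi)=\langle K\Pi^\top,P\Pi\rangle$, a bounded function. We have $\operatorname{tr}(\Gamma\dot\Pi)=0$, because $\Gamma$ commutes with $\Pi$ and $\dot\Pi$ is off-diagonal with respect to $\Pi$. Hence

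$$\dot\phi=\operatorname{tr}(\dot\Gamma\Pi)\ge c\big(\|P\Pi\|+\|K\Pi^\top\|\big)\ge c\sqrt{|\phi|}.$$

Full rank makes $\dot\phi$ strictly positive, so $\phi$ vanishes at most once. Thus $\operatorname{sign}(\phi)\sqrt{|\phi|}$ eventually grows at least linearly. This contradicts boundedness and proves (A.3).

### A.3 Convergence

Return to normalized variables. By (A.3), $(K,P)$ eventually stays in a compact subset of $\mathcal U$. The score $\Phi=\langle K,P\rangle$ satisfies

$$\Phi'=\mathcal D:=\big(\|P\|_*-\langle K,P\rangle\big)+\sum_i\big(\|Z_i^\top K\|_*-\langle Q_i,Z_i^\top K\rangle\big).$$

For $U=\operatorname{polar}(X)$ and $\|Y\|\le1$,

$$\|X\|_*-\langle Y,X\rangle=\langle|X|,\ I-\operatorname{sym}(U^\top Y)\rangle\ge\tfrac12\sigma_h(X)\|U-Y\|_F^2.$$

Therefore $\mathcal D\ge c\|x'\|^2$, and $\Phi$ increases to a limit $\Phi_\infty$.

The analytic function $\mathcal L(K,P)=\|P\|_*+f(K)-\langle K,P\rangle$ equals $\Phi+\mathcal D$. Its gradient is $(P',K')$, of norm at most $C\sqrt{\mathcal D}$. Choose an accumulation point along times at which $\mathcal D\to0$. There $\mathcal L=\Phi_\infty$. Near this point, Lemma E.2 gives, for $e=\Phi_\infty-\Phi$,

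$$e^\theta\le|\mathcal L-\Phi_\infty|^\theta+\mathcal D^\theta\le C\sqrt{\mathcal D}.$$

If $e$ vanishes at some time, the trajectory is constant afterwards. Otherwise $-(e^{1-\theta})'\ge c\|x'\|$ in this neighborhood. Starting late enough and close enough to the accumulation point, the trajectory cannot travel far enough to leave the neighborhood. It thus has finite length and converges.

At the limit, $K=\operatorname{polar}(P)$ and $Q_i=\operatorname{polar}(Z_i^\top K)$. This gives (3.2), with $R_i=|Z_i^\top K|$ and $R=K^\top P=|P|\succ0$.

### A.4 Stability of the limit

At the limit, let $J_1=D\operatorname{polar}(P)$ and $J_2=\nabla^2f(K)$. Both are positive semidefinite. The normalized version of (A.1) has Jacobian

$$\begin{pmatrix}-I&J_1\\J_2&-I\end{pmatrix}.$$

Suppose $J_1^{1/2}J_2J_1^{1/2}$ has an eigenvalue $\mu^2$ with $\mu>1$. Then $J_1J_2E=\mu^2E$ for some $E\ne0$, and $(E,J_2E/\mu)$ is an eigenvector of the Jacobian with eigenvalue $\mu-1>0$. By Lemma E.3, almost every limit therefore satisfies $J_1^{1/2}J_2J_1^{1/2}\preceq I$.

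On the subspace $K^\top E=0$ we have $J_1E=ER^{-1}$. For a test direction $\xi$, evaluating the last inequality at $\xi_0R^{1/2}$ gives

$$\langle\xi_0,J_2\xi_0\rangle\le\langle R,\xi_0^\top\xi_0\rangle.$$

Let $Q_i(u)$ have orthonormal columns and initial velocity $\xi_i$. Then $f(K+u\xi_0)\ge\sum_i\langle K+u\xi_0,Z_iQ_i(u)\rangle$, with equality at $u=0$. Comparing second derivatives gives

$$\langle\xi_0,J_2\xi_0\rangle\ge\sum_i\big(2\langle\xi_0,Z_i\xi_i\rangle-\langle R_i,\xi_i^\top\xi_i\rangle\big).$$

Hence $\mathcal H(\xi)\le0$, which proves (ii).

For $H=1$, diagonalize $R$ by a common rotation. By (3.2), the columns of $K$ and $Q_1$ are singular pairs of $Z_1$ with values $R_{bb}$. Complete them to an SVD, and let $(u,v,\sigma)$ be a remaining triple. The direction $\xi=(ue_b^\top,ve_b^\top)$ gives $\mathcal H(\xi)=2(\sigma-R_{bb})\le0$. So the selected singular values are the $h$ largest, which proves (iii). □

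## B Proof of Lemma 5.1: curvature and the global optimum

Let $(A,Y_1,\dots,Y_H)\in\mathcal B$ attain $F^\star$. After a common right rotation of these factors, $\alpha=K^\top A$ is symmetric with $0\preceq\alpha\preceq I$. Use an eigenbasis of $\alpha$ as coordinates on $\mathbb R^h$, and put

$$B=A-K\alpha,\qquad y_i=Q_i^\top Y_i.$$

Then $K^\top B=0$ and $B^\top B\preceq I-\alpha^2$. Stationarity gives

$$\sum_i\langle B,Z_iQ_i\alpha\rangle=0,\qquad \sum_i\langle B,Z_iY_i\rangle=F^\star-\sum_i\langle R_i,y_i\alpha\rangle. \tag{B.1}$$

For an index set $J$ with coordinate projection $\Pi_J$, let $T$ be an $h\times h$ matrix with independent $N(0,1/h)$ entries in the rows $J$ and zeros elsewhere. For every fixed $X$,

$$\mathbb E\,TT^\top=\Pi_J,\qquad \mathbb E\,T^\top XT=\frac{\operatorname{tr}(\Pi_JX)}hI,\qquad \mathbb E\,TXT=\frac1h\Pi_JX^\top. \tag{B.2}$$

### B.1 Part (i)

Let $J$ contain all indices, and put $Y_i^\perp=Y_i-Q_iy_i$. Define the test direction

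$$\xi_0=BT,\qquad \kappa_h\xi_i=Y_i^\perp T+\frac h{h-1}Q_i\big(y_iT-T^\top y_i^\top\big).$$

By (B.2), $\mathbb E\,\xi_iT^\top=Y_i/\kappa_h$ and $\mathbb E\,\xi_0^\top\xi_0\preceq I$. Since $\|Y_i^\perp\|_F^2+\|y_i\|_F^2\le h$ and $h\ge2$,

$$\kappa_h^2\,\mathbb E\,\xi_i^\top\xi_i=\frac{\|Y_i^\perp\|_F^2}hI+\frac{h^2}{(h-1)^2}\Big(\frac{\|y_i\|_F^2}hI+\Big(1-\frac2h\Big)y_iy_i^\top\Big)\preceq\kappa_h^2I.$$

Finally, $\sum_i\langle R_i,y_i\alpha\rangle\le F$. Stability and (B.1) give

$$0\ge\mathbb E\,\mathcal H(\xi)\ge\frac2{\kappa_h}(F^\star-F)-2F.$$

This is part (i).

### B.2 Part (ii)

Put $\epsilon=1/k+\sqrt{k/h}$. Below, $O(\epsilon)$ denotes a matrix of norm at most $C\epsilon$.

**Grouping the angles.** Split $[0,1]$ into $\lceil\sqrt{h/k}\rceil$ equal intervals, and group the indices $b$ by the interval containing $\alpha_{bb}$. Call a group large if it has at least $k$ members. Let the large groups have sizes $n_\ell$ and coordinate projections $\Pi_\ell$, and set $\Pi=\sum_\ell\Pi_\ell$. Let $J$ contain the other indices, so that $|J|\le2\sqrt{hk}\le2\epsilon h$.

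Define the block average

$$\overline X=\sum_\ell\frac{\operatorname{tr}(\Pi_\ell X)}{n_\ell}\,\Pi_\ell.$$

This map preserves the Loewner order, does not increase norms, and depends only on $\Pi X\Pi$. It is unchanged by transposing $X$, and it commutes with multiplication by block averages. By the choice of groups,

$$\overline\alpha=\alpha\Pi+O(\epsilon),\qquad \overline{\alpha^2}=\alpha^2\Pi+O(\epsilon).$$

Let $S$ be skew-symmetric, block diagonal on the large groups, zero elsewhere, and independent of $T$. Its entries above the diagonal are independent, with law $N(0,1/n_\ell)$ in block $\ell$. Then

$$\mathbb E\,SXS^\top=\mathbb E\,S^\top XS=\overline X-\sum_\ell\frac{\Pi_\ell X^\top\Pi_\ell}{n_\ell}=\overline X+O(\epsilon\|X\|). \tag{B.3}$$

**The direction.** Set $\lambda=1/\sqrt2$ and

$$N_i=\lambda Y_i-Q_i\alpha,\qquad \nu_i=Q_i^\top N_i=\lambda y_i-\alpha,\qquad N_i^0=N_i-Q_i\overline{\nu_i}.$$

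These matrices have norm at most four. Define

$$\xi_0=B(S+T),\qquad \xi_i=N_i^0S+Q_iS\nu_i^\top+N_iT-Q_iT^\top\nu_i^\top. \tag{B.4}$$

This is a test direction, because $\overline{\nu_i}$ commutes with $S$ and

$$Q_i^\top\xi_i=(\nu_iS+S\nu_i^\top)-\overline{\nu_i}S+(\nu_iT-T^\top\nu_i^\top)$$

is a sum of three skew-symmetric matrices.

The scalar in (5.2) is a sum of six terms of the form $w^\top Sz$ or $w^\top Tz$, with fixed vectors $w,z$ of bounded norm. Each has mean zero and variance at most $C/k$. This proves (5.2).

**The bilinear term.** By (B.2) and (B.3),

$$\mathbb E\,\xi_i(S+T)^\top=N_i^0\Pi+Q_i\overline{\nu_i}+N_i(I-\Pi)+O(\epsilon)=N_i+O(\epsilon).$$

Since $\sum_i\|Z_i^\top B\|_*\le F^\star$, equation (B.1) gives

$$\mathbb E\sum_i\langle\xi_0,Z_i\xi_i\rangle\ge\lambda F^\star-\lambda\sum_i\langle R_i,y_i\alpha\rangle-C\epsilon F^\star. \tag{B.5}$$

**The quadratic terms.** For the key,

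$$\mathbb E\,\xi_0^\top\xi_0=\overline{B^\top B}+O(\epsilon)\preceq I-\alpha^2+C\epsilon I.$$

For a query, drop the index $i$. Products of $S$-terms with $T$-terms have mean zero. The $T$-terms contribute $\nu(I-\Pi)\nu^\top+O(\epsilon)$ to $\mathbb E\,\xi_i^\top\xi_i$. The $S$-terms contribute

$$\overline{N^{0\top}N^0}+\nu\Pi\nu^\top+2\operatorname{sym}\big(\overline{N^{0\top}Q}\,\nu^\top\big)+O(\epsilon).$$

Here $N^{0\top}Q=\nu^\top-\overline\nu$ has block average zero. Moreover, $N^0\Pi=\lambda(Y-Q\overline y)\Pi+O(\epsilon)$, so

$$\overline{N^{0\top}N^0}=\lambda^2\big(\overline{Y^\top Y}-\overline y^{\,2}\big)+O(\epsilon)\preceq(\lambda^2+C\epsilon)I.$$

Finally, $\nu\nu^\top\preceq\lambda^2I-2\lambda\operatorname{sym}(y\alpha)+\alpha^2$. Adding the key and query bounds cancels $\alpha^2$:

$$\mathbb E\big[\xi_0^\top\xi_0+\xi_i^\top\xi_i\big]\preceq(1+2\lambda^2+C\epsilon)I-2\lambda\operatorname{sym}(y_i\alpha). \tag{B.6}$$

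Pair (B.6) with $R_i\succeq0$ and substitute it, with (B.5), into (3.3). The terms $\langle R_i,y_i\alpha\rangle$ cancel. Using $F\le F^\star$, we get

$$\mathbb E\,\mathcal H(\xi)\ge2\lambda F^\star-(1+2\lambda^2)F-C\epsilon F^\star,$$

which is (5.1). □

## C Proofs of Theorem 5.2 and Corollary 5.3

### C.1 Proof of Theorem 5.2

The lower bounds follow from Theorem 4.1(ii) and Lemma 5.1, with $k=\lceil h^{1/3}\rceil$. It remains to construct an attractor with ratio close to $1/\kappa_h$.

**The heads.** Take a Hadamard matrix whose order is a power of two in $[h,2h)$. The first $h$ entries of each row define a diagonal sign matrix. Let $O_1,\dots,O_H$ list all products of a sign $\pm1$, one of these diagonal matrices, and one of the $h$ cyclic shifts. Then $H\le4h^2$. Averaged over the list, $O$ has mean zero, and distinct entries are uncorrelated with variance $1/h$. Since $\|\operatorname{skew}E\|_F^2=\frac12(\|E\|_F^2-\operatorname{tr}E^2)$, it follows that

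$$\frac1H\sum_i\|\operatorname{skew}(O_i\Xi)\|_F^2=\frac{h-1}{2h}\|\Xi\|_F^2.$$

Fix $1<a<\kappa_h$, let $d=2h$, and set

$$Z_i=\begin{pmatrix}I&0\\aO_i^\top&0\end{pmatrix},\qquad K_0=\begin{pmatrix}I\\0\end{pmatrix}.$$

The state $x^0=(K_0,\dots,K_0)$ has score $Hh$. The state $x^1$ with $K=\binom0I$ and $Q_i=\binom{O_i}0$ has score $aHh$.

**A local barrier.** Parametrize the subspaces near the range of $K_0$ by $U(\Xi)=\binom{(I-\Xi^\top\Xi)^{1/2}}{\Xi}$. Lemma E.1 gives

$$\frac{f(U(\Xi))}H=h-\frac12\Big(1-a^2\frac{h-1}{2h}\Big)\|\Xi\|_F^2+O(\|\Xi\|_F^3).$$

So $\Xi=0$ is a strict local maximum.

Let $\mathcal N$ consist of the states in $\mathcal B$ with $\|KK^\top-K_0K_0^\top\|_F\le\rho$. For small $\rho$, each such $K$ equals $U(\Xi)D$ with $\Xi$ small and $\|D\|\le1$. Apply $\|XD\|_*\le\sum_b\sigma_b(X)\sigma_b(D)$ to the full-rank matrices $X=Z_i^\top U(\Xi)$. This gives $\Phi_Z\le Hh$ on $\mathcal N$, with equality only if $KK^\top=K_0K_0^\top$. By compactness, for all small $\eta>0$,

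$$\Phi_Z(x)\le Hh-3\eta\quad\text{whenever }x\in\mathcal B\text{ and }\|KK^\top-K_0K_0^\top\|_F=\rho. \tag{C.1}$$

**Trapping.** Choose invertible $Z_i'$ with $|\Phi_{Z'}-\Phi_Z|\le\eta$ on $\mathcal B$. Interior points of $\mathcal B$ close to $x^0$ have $\Phi_{Z'}>Hh-2\eta$. The score is nondecreasing along the flow for $Z'$, so (C.1) keeps these trajectories in $\mathcal N$. Therefore $c_h\le(Hh+\eta)/(aHh-\eta)$. Let $\eta\to0$ and then $a\to\kappa_h$. For $h=1$, this gives $c_1=0$. □

### C.2 Proof of Corollary 5.3

Take $x_0$ for which Theorem 4.1 holds and $\Phi_Z(x_\infty)\ge c_h\operatorname{opt}(Z)$. Given $\eta>0$, choose $T$ so that the fixed-gradient trajectory has normalized score above $\Phi_Z(x_\infty)-\eta$ at optimizer time $T$.

Put $\tau=s+a$. Then $\widetilde x_a/\tau\in\mathcal B$, and the negative gradient is $Z+O(\tau^2)$. The polar field is Lipschitz in the state and the gradient near the fixed-gradient trajectory on $[0,T]$. By Grönwall's inequality, $\widetilde x_a(a\,\cdot)/a$ converges to that trajectory uniformly on $[0,T]$.

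At all later times, each velocity maximizes a linear functional within $O(\tau^2)$ of the one defined by $Z$. Even at rank deficiency, this implies

$$\tau\frac d{ds}\Phi_Z(\widetilde x_a/\tau)\ge-C_L\tau^2.$$

For small $a$, integrating from $aT$ gives $\Phi_Z(\widetilde x_a/\tau)\ge\Phi_Z(x_\infty)-\eta-C_L\tau^2$. Taylor's formula gives $L(0)-L(\widetilde x_a)=\tau^2\Phi_Z(\widetilde x_a/\tau)+O(\tau^4)$. Let $a\to0$ and then $\eta\to0$. □

## D Proof of Theorem 6.1: margin with a shared key

**A gradient structure.** The map $\operatorname{polar}_\delta$ is the gradient of the convex function $Y\mapsto\big\|\binom Y{\delta I}\big\|_*$. It has the smooth inverse $X\mapsto\delta X(I-X^\top X)^{-1/2}$ on the open unit ball. Its derivative is therefore symmetric positive definite. Summing over the factors, define

$$\mathcal F_\delta=m_\Lambda+\delta\sum_X\operatorname{tr}(I-X^\top X)^{1/2}.$$

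Then $\nabla_X\mathcal F_\delta=\nabla_Xm_\Lambda-\operatorname{polar}_\delta^{-1}(X)$. Integrate the derivative of $\operatorname{polar}_\delta$ along the segment between these two arguments. This rewrites (6.1) as $x'=\mathcal M(x)\nabla\mathcal F_\delta(x)$, with $\mathcal M$ smooth and positive definite.

Since $\|\nabla_Xm_\Lambda\|\le1$ on $\mathcal B$, we have $\|X(t)\|\le\max\{\|X(0)\|,(1+\delta^2)^{-1/2}\}$. An interior trajectory thus stays in a compact set on which $\mathcal F_\delta$ is analytic and $\mathcal M$ is uniformly positive definite. It converges by Lemma E.2.

At an equilibrium, the Jacobian $\mathcal M\nabla^2\mathcal F_\delta$ is similar to $\mathcal M^{1/2}\nabla^2\mathcal F_\delta\,\mathcal M^{1/2}$. By Lemma E.3, almost every limit satisfies

$$\nabla\mathcal F_\delta=0,\qquad\nabla^2\mathcal F_\delta\preceq0. \tag{D.1}$$

**Lifting to orthonormal factors.** Let $\delta_n\to0$, and let $x_n$ satisfy (D.1) for $\delta_n$. Replace each factor $X$ by

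$$\widehat X=\binom X{(I-X^\top X)^{1/2}}=\operatorname{polar}\binom{\nabla_Xm_\Lambda}{\delta_nI},$$

where the equality is the equilibrium condition. Pad each $\Delta_{ji}$ with zeros to size $(d+h)\times(d+h)$. This changes no margin.

Pass to a subsequence with $\widehat x_n\to\widehat x$. Let $p_j\propto e^{-\Lambda m_j(\widehat x)}$ be probability weights, and put $Z_i=\sum_jp_j\Delta_{ji}$. In the limit, each factor gradient equals its factor times a positive semidefinite matrix. Multiplying the key equation by $\widehat K^\top$ identifies that matrix as $\sum_iR_i$. So $\widehat x$ is stationary for $Z$.

For orthonormal factors $\binom XD$, we have $\operatorname{tr}D\le\|D\|_*=\operatorname{tr}(I-X^\top X)^{1/2}$. The function $m_\Lambda+\delta_n\sum\operatorname{tr}D$ therefore lies below $\mathcal F_{\delta_n}$ and touches it at $\widehat x_n$. By (D.1), its second derivative is nonpositive along every smooth curve of orthonormal factors through $\widehat x_n$.

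Any test direction $\xi$ at $\widehat x$ has components $A_X\widehat X$ for suitable skew-symmetric matrices $A_X$. Apply the preceding statement to the curves $e^{uA_X}\widehat X_n$ and let $n\to\infty$. We obtain

$$\mathcal H(\xi)-\Lambda\operatorname{Var}_{j\sim p}\big(Dm_j(\widehat x)[\xi]\big)\le0. \tag{D.2}$$

**Part (a).** Use the direction of Lemma 5.1(ii), with $k=\lceil\Lambda^{2/3}h^{1/3}\rceil\le h$. Expand each $\Delta_{ji}$ in its SVD. Then (5.2) and Minkowski's inequality give $\mathbb E\,(Dm_j[\xi])^2\le C/k$. Also $\gamma\le\operatorname{opt}(Z)\le1$, because $\Phi_Z=\sum_jp_jm_j$. Taking expectations in (D.2) yields

$$\sum_jp_jm_j(\widehat x)\ge\frac\gamma{\sqrt2}-C\Big(\sqrt{\frac kh}+\frac\Lambda k\Big)\ge\frac\gamma{\sqrt2}-C'\Big(\frac\Lambda h\Big)^{1/3}.$$

Since $p_j\le e^{-\Lambda(m_j-\min_\ell m_\ell)}$ and the entropy of $p$ is at most $\log M$, the left side is at most $\min_jm_j(\widehat x)+\Lambda^{-1}\log M$.

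Thus every accumulation point of solutions of (D.1), as $\delta\to0$, satisfies the claimed bound with constant $C'$. By compactness, all solutions of (D.1) satisfy it with constant $C'+1$ once $\delta$ is small enough.

**Part (b).** Use the matrices $Z_i$ of Appendix C.1, and put $\omega=(1+a^2)^{-1/2}$. For each head $i$ and each $b\le h$, create a comparison whose only nonzero block is $\omega Z_ie_be_b^\top$. It is realized by the query token $e_b$, the unit target token $\omega Z_ie_b$, and a zero competitor. There are $M=Hh\le4h^3$ comparisons.

All margins equal $\omega$ at $x^0$ and $a\omega$ at $x^1$. Hence $\gamma\ge a\omega\ge1/\sqrt2$. By Jensen's inequality,

$$\min_jm_j\le m_\Lambda\le\frac1M\sum_jm_j=\frac{\omega\,\Phi_Z}{Hh},$$

with equality throughout at $x^0$. The function $\mathcal F_\delta$ is nondecreasing along (6.1), and $0\le\mathcal F_\delta-m_\Lambda\le\delta h(H+1)$. For small $\delta$, the barrier (C.1) therefore keeps every interior trajectory that starts near $x^0$ inside $\mathcal N$. Its limit has minimum margin at most $\omega\le\gamma/a$. □

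## E Auxiliary lemmas

**Lemma E.1** (Matrix calculus; Bhatia, 1997; Gawlik & Leok, 2017; Kato, 1976)**.**

(i) *If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.*

(ii) *On matrices of full column rank, the nuclear norm is analytic with gradient $\operatorname{polar}(X)$. If $X^\top E=0$, then $D\operatorname{polar}(X)[E]=E|X|^{-1}$.*

(iii) *For $h\times h$ matrices, $\|I+E\|_*=h+\operatorname{tr}E+\frac12\|\operatorname{skew}E\|_F^2+O(\|E\|_F^3)$.*

(iv) *A real-analytic family of symmetric matrices on an interval has analytic eigenvalues and an analytic orthonormal eigenbasis.*

**Lemma E.2** (Gradient inequality; Łojasiewicz, 1965)**.** *If $g$ is real analytic near $z_0$, there are $\theta\in[1/2,1)$ and $C_g$ such that $|g(z)-g(z_0)|^\theta\le C_g\|\nabla g(z)\|$ near $z_0$.*

By the finite-length argument of Appendix A.3, a solution of $z'=\mathcal M\nabla g$ then converges if it stays in a compact subset of the domain and $\mathcal M$ is bounded and uniformly positive definite.

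**Lemma E.3** (Unstable equilibria; Shub, 1987, Theorem III.7)**.** *For a smooth vector field on an open subset of $\mathbb R^n$, only a null set of initial points converges to equilibria in that subset whose Jacobian has an eigenvalue with positive real part.*

Indeed, the center-stable manifold theorem for the time-one map gives each such equilibrium a neighborhood in which the orbits that stay forever form a null set. Countably many of these neighborhoods cover all such equilibria. The integer-time flow maps are diffeomorphisms onto their images, so they pull null sets back to null sets. This is the argument of Lee et al. (2019).
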